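# POLYNOMIAL SPLINE INFERENCE FOR LONGITUDINAL VARYING COEFFICIENT MODELS WITH KNOT NUMBERS OF DIFFERENT ORDERS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study least squares spline estimation, with equal weight per subject, in the model $Y_{ij}=X_i'(t_{ij})\beta(t_{ij})+\epsilon_{ij}$, where subject $i=1,\ldots,n$ is measured $n_i$ times. We prove joint asymptotic normality at a fixed time with no relation among the numbers of knots given to the different coefficient functions. The assumptions are a regular random design, bounded covariates, quasi-uniform knots, uniformly integrable squared errors and a nondegeneracy condition. The largest spline dimension $K$ must satisfy $\log K=o(n)$ and $K=o(\underline n\sqrt n+\underline n^2\sum_i n_i^{-1})$, where $\underline n=\min_i n_i$. The second requirement cannot be relaxed for balanced designs or for a class of unbalanced ones. Under mean square continuity we find the asymptotic covariance when the knot numbers diverge at separated rates. If the second moments of the covariates are Hölder continuous of order $1/2$ and $K$ obeys a further growth bound, a single fit, undersmoothed in each component, gives every coefficient a confidence interval at its own rate.

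*Key words and phrases:* Asymptotic normality, equivalent kernel, repeated measurements, sparse and dense designs, unequal smoothness.

## 1. Introduction

In a longitudinal study, $n$ independent subjects are followed over time. Subject $i$ is seen at times $t_{i1},\ldots,t_{in_i}$, and each visit yields a response $Y_{ij}$ and a covariate vector $X_{ij}=X_i(t_{ij})\in\mathbb R^{L+1}$. Covariate effects that change with time are described by the varying coefficient model
$$Y_{ij}=X_{ij}'\beta(t_{ij})+\epsilon_{ij},\qquad \beta=(\beta_0,\ldots,\beta_L)'.\tag{1.1}$$

Huang, Wu and Zhou (2004) approximated $\beta_l$ in a spline space of dimension $K_l$ and fitted (1.1) by least squares. An attraction of this method is that every coefficient has its own smoothing parameter. With $K=\max_lK_l$, however, their normality theorem (Theorem 3) requires
$$K=O(\min_lK_l),\qquad K\max_in_i=o(n),\qquad K\log K=o(n).\tag{1.2}$$
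The first condition forces a rough baseline and a smooth covariate effect to be smoothed at the same order. The second becomes harder to meet as more measurements are taken.

Later work has treated these two matters separately. Kim and Zhao (2013), Zhang and Wang (2016) and Chen and Yao (2017) gave kernel-based inference for both sparse and dense sampling, the last in model (1.1). Shimizu (2024) treated kernel regression with unequal cluster sizes. For splines, Gu, Wang, Härdle and Yang (2014) obtained confidence corridors in (1.1) with sparse data. Cai and Hu (2024) obtained a Gaussian approximation for a single mean curve, from sparse to dense sampling. Their approximation is uniform in time, and for bounded $n_i$ it requires fewer than $n^{1/3}$ knots. The pointwise theory for independent data in Huang (2003), Belloni, Chernozhukov, Chetverikov and Kato (2015) and Cattaneo, Farrell and Feng (2020) relies on global control of the Gram matrix and retains a logarithmic condition like the last one in (1.2).

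For coefficients of unequal smoothness, Fan and Zhang (1999) proposed a two-step local polynomial method with independent data, and Wu and Chiang (2000) a componentwise method for time-invariant covariates. Wahl (2014) and van de Geer and Muro (2015) obtained componentwise $L_2$ rates for least squares procedures in additive models. We know of no distribution theory for the joint spline fit of (1.1) when the $K_l$ have different orders.

This paper supplies such a theory. Under the conditions of Section 3, all of (1.2) is replaced by one pair of bounds on $K$. When the $n_i$ are comparable these read $K=o(\sum_in_i)$ and $\log K=o(n)$, and the first is necessary for the estimate to be uniquely defined. We also determine how the different resolutions interact in the variance and in the bias.

The main tool is a bound on the equivalent kernel of $\hat\beta_l(t)$ that involves only the dimensions $K_m\le K_l$. Huang et al. (2004) used the band matrix theorem of Demko (1977). That argument does not extend, because a coarse B-spline now overlaps unboundedly many fine ones and the Gram matrix may be singular. We combine two ideas from elsewhere. One is the cut-off argument for $L_2$ projections (Douglas, Dupont and Wahlbin (1975)). The other is regularity above a random minimal radius, from stochastic homogenization (Armstrong and Smart (2016); Gloria, Neukamm and Otto (2020)).

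Section 2 defines the estimator, Section 3 states the asymptotic results and Section 4 gives confidence intervals. Proofs are in the Appendix.

## 2. The Estimation Method

### 2.1. Spline spaces and least squares

Time runs over $[0,1]$, $L$ is fixed, and $\beta$ is bounded and measurable. The errors have the form $\epsilon_{ij}=\xi_i(t_{ij})+e_{ij}$. The pairs $(X_i,\xi_i)$ are independent copies of a fixed jointly measurable process $(X,\xi)$, in which $\xi$ has mean zero and is independent of $X$. Given these processes and the times, the measurement errors $e_{ij}$ are independent, with mean zero, variance $\sigma^2\ge0$ and a law depending only on $t_{ij}$. We write $\epsilon(s)$ for the error of a measurement made at time $s$. The counts $n_i\ge1$ are nonrandom and may depend on $n$.

Let $\mathbb G_l$ be a space of splines of fixed degree $d_l\ge0$ with nonrandom simple interior knots. It has dimension $K_l$ and B-spline basis $\{B_{lk}\}$. Label the covariates so that
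$$K=K_0\ge K_1\ge\cdots\ge K_L.$$
An intercept, if present, may occupy any position. The estimate $\hat\beta$ minimizes
$$\sum_{i}w_i\sum_j\{Y_{ij}-X_{ij}'g(t_{ij})\}^2,\qquad w_i=\frac1{nn_i},$$
over $g\in\mathbb G=\mathbb G_0\times\cdots\times\mathbb G_L$. This is the estimator in the asymptotic theory of Huang et al. (2004).

### 2.2. Conditional mean and variance

Fix $t\in[0,1]$ and let $\mathcal X=\{(X_{ij},t_{ij})\}$. We call $\hat\beta(t)$ *uniquely defined* if all minimizers agree at $t$. In that case $\hat\beta(t)=\sum_{i,j}u_{ij}Y_{ij}$ for vectors $u_{ij}$ determined by $\mathcal X$, and we put
$$\tilde\beta(t)=E[\hat\beta(t)\mid\mathcal X],\qquad V=\operatorname{var}(\hat\beta(t)\mid\mathcal X).$$
The relevant scales are
$$N=\frac{n^2}{\sum_in_i^{-1}},\qquad \tau_l^2=\frac1n+\frac{K_l}N,\qquad \tau=\tau_0,\qquad \mathbf T=\operatorname{diag}(\tau_0,\ldots,\tau_L).$$
Thus $N/n$ is the harmonic mean of the $n_i$.

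## 3. Asymptotic Theory

We use the following conditions.

(C1) The $t_{ij}$ are independent of each other and of the $(X_i,\xi_i)$. They have a common density $f$ that is bounded away from zero and infinity.

(C2) The process $X$ is uniformly bounded, and the eigenvalues of $\Sigma(s)=E[X(s)X'(s)]$ are bounded away from zero on $[0,1]$.

(C3) The lengths of the knot intervals of $\mathbb G_l$ lie between two fixed positive multiples of $1/K_l$.

(C4) The family $\{\epsilon(s)^2\}$ is uniformly integrable, and $\inf_sE\epsilon(s)^2>0$.

(C5) At least one of the following holds.

- (a) $N/n=O(K_L)$.
- (b) $K_L\to\infty$, $X$ and $\xi$ are mean square continuous at $t$, and $E\xi(t)^2>0$.
- (c) $\sigma^2>0$ and $K\max_in_i=o(n)$. Moreover, the squares of the unit-variance linear combinations of one subject's errors, over all finite sets of times, are uniformly integrable.

Condition (C3) concerns each space separately, and the knot sequences need not be nested. Case (a) covers sparse data with an arbitrary covariance function. Case (b) puts no restriction on the $n_i$. Case (c) is the setting of Huang et al. (2004); see Remark 3.1.

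With $\underline n=\min_in_i$, the growth condition is
$$K=o(K^*),\quad\text{where } K^*=\underline n\sqrt n+\underline n^2\sum_in_i^{-1},\qquad\text{and}\qquad\log K=o(n).\tag{3.1}$$

**Theorem 1.** (Asymptotic Normality) *Assume* (C1)–(C5) *and* (3.1). *Then $\hat\beta(t)$ is uniquely defined with probability tending to one, and*
$$V^{-1/2}\{\hat\beta(t)-\tilde\beta(t)\}\to\mathcal N(0,I),\qquad V_{ll}^{-1/2}\{\hat\beta_l(t)-\tilde\beta_l(t)\}\to\mathcal N(0,1)$$
*in distribution. In cases* (a) *and* (b), *the eigenvalues of $\mathbf T^{-1}V\mathbf T^{-1}$ lie between two positive constants with probability tending to one.*

Since $K^*\ge\sqrt n+n/\max_in_i$, the middle condition of (1.2) alone implies (3.1). So does $K=o(\sqrt n)$, whatever the $n_i$. Call the design *balanced* if $\max_in_i=O(\underline n)$. Then $K^*\asymp N\asymp\sum_in_i$, so there may be more knots than subjects.

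**Theorem 2.** (Sharpness) *Assume* (C1)–(C3).

(i) *If $\hat\beta(t)$ is uniquely defined with probability tending to one, then $K=o(\sum_in_i)$. In a balanced design this means $K=o(K^*)$.*

(ii) *Suppose $\tau\to0$ and $\log K=o(n)$. Suppose also that, for some positive constants $c$ and $C$, the subjects with $n_i\le C\underline n$ contribute at least $cK$ observations in total. Let $\xi_i$ be constant in time, and let all $\xi_i$ and $e_{ij}$ be independent symmetric signs. If $V_{00}^{-1/2}\{\hat\beta_0(t)-\tilde\beta_0(t)\}\to\mathcal N(0,1)$ in distribution, then $K=o(K^*)$.*

For example, let $\sqrt n\lesssim K=o(n)$, and suppose $K$ subjects are seen once and the others $K$ times. Then $K^*\asymp K$, and (ii) shows that normality fails. Hence $o(\sqrt n)$ is the exact range in which no information on the $n_i$ is needed.

We next describe $V$ when the resolutions separate. Let $q_l\in\mathbb G_l$ be the kernel of ordinary spline regression at $t$, defined by $\int q_lgf=g(t)$ for all $g\in\mathbb G_l$. Let $v_l$ be the residual second moment in the linear regression of $X_l(t)$ on $X_0(t),\ldots,X_{l-1}(t)$, with $v_0=EX_0(t)^2$.

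**Theorem 3.** (Asymptotic Covariance) *Assume* (C1)–(C4), (C5)(b) *and* (3.1), *and let $K_l/K_{l+1}\to\infty$ for every $l<L$. Then*
$$V_{lm}=\frac{E\xi(t)^2}{n}[\Sigma(t)^{-1}]_{lm}+1\{l=m\}\frac{E\epsilon(t)^2}{N}\,\frac{q_l(t)}{v_l}+o_P(\tau_l\tau_m).$$

The second term is inflated only by collinearity with covariates that have more knots. For the coefficient with the most knots, it is the same as if the other coefficients were known. If $N/n=o(K_L)$, the first term is negligible and the standardized components are asymptotically independent, even when the covariates are correlated.

To treat the bias, put $\rho_l=\inf_{g\in\mathbb G_l}\|\beta_l-g\|_\infty$, $\rho=\max_l\rho_l$ and $\omega(x)=\sup_{|s-u|\le x}\|\Sigma(s)-\Sigma(u)\|$.

**Theorem 4.** (Bias) *Assume* (C1)–(C3) *and* (3.1). *Then*
$$\tilde\beta_l(t)-\beta_l(t)=O_P\Big(\sum_{m=0}^L\rho_m\min\Big\{1,\frac{K_l}{K_m}+\omega\Big(\frac1{K_m}\Big)\Big\}+\rho(\tau_l+\tau^2)\Big).$$
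*If also $K\log K=o(n\underline n)$, then $\sup_s|\tilde\beta_l(s)-\beta_l(s)|=O_P(\rho)$.*

The second statement extends Theorem 4 of Huang et al. (2004) to unrelated $K_l$. The first shows that the approximation error of a finer component is damped before it reaches a coarser one. A similar product of errors appears in Donald and Newey (1994) and Wahl (2014).

**Corollary 1.** *Assume* (C1)–(C3), (3.1), *$\omega(x)=O(x^{1/2})$ and $K=O(N^{2/3})$. Then $\tilde\beta_l(t)-\beta_l(t)=O_P(\tau_l\max_m\rho_m/\tau_m)$ for every $l$.*

As an illustration, take a balanced design with $\log N=o(n)$, and assume (C1)–(C4), (C5)(a) or (b), and $\omega(x)=O(x^{1/2})$. Let $\beta_l$ be Hölder of order $p_l\in(1/4,d_l+1]$, so that $\rho_l=O(K_l^{-p_l})$. The choice $K_l\asymp N^{1/(2p_l+1)}$ gives, for all $l$ at once,
$$\hat\beta_l(t)-\beta_l(t)=O_P\big(n^{-1/2}+N^{-p_l/(2p_l+1)}\big).$$
This is the order that Cai and Yuan (2011) found to be minimax, in $L_2$, for a single mean curve of smoothness $p_l$.

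**Remark 3.1.** Huang et al. (2004) assume only bounded error variances, but the Lindeberg step in their Lemma A.8 needs more. To see this, take $L=0$, $X\equiv1$, $n_i=1$, $d_0=0$, $K=\lfloor\sqrt n\rfloor$ equal intervals, $t=0$ and standard normal $e_{ij}$. For $s>0$ let $\xi(s)=\pm e^{1/(2s)}$ with probability $e^{-1/s}/2$ each, and $\xi(s)=0$ otherwise. Then $E\epsilon(s)^2=2$. With probability at least $1-ne^{-K}$, every value of $\xi$ observed in the first interval is zero, so the standardized estimate tends to $\mathcal N(0,1/2)$. Case (c) of Theorem 1 is their theorem with the integrability made explicit and the first and last conditions of (1.2) removed.

**Remark 3.2.** The limit theorems are pointwise in $t$ and concern nonrandom knots. We do not claim that $\log K=o(n)$ is necessary, or that $K=o(K^*)$ is necessary outside the designs of Theorem 2.

## 4. Asymptotic Confidence Intervals

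The variance can be estimated without smoothing the covariance function, by the sandwich formula of Liang and Zeger (1986):
$$\hat V=\sum_i\hat Z_i\hat Z_i',\qquad \hat Z_i=\sum_ju_{ij}\{Y_{ij}-X_{ij}'\hat\beta(t_{ij})\}.$$
The residuals involve the fit on the whole interval, and here we do use a logarithmic condition.

**Theorem 5.** (Confidence Intervals) *Assume* (C1)–(C4), (C5)(a) *or* (b), (3.1), *$K\log K=o(n\underline n)$ and $\rho\to0$. Then $\mathbf T^{-1}(\hat V-V)\mathbf T^{-1}=o_P(1)$. Suppose further that $\omega(x)=O(x^{1/2})$, $K=O(N^{2/3})$ and $\rho_m=o(\tau_m)$ for every $m$. Then, with $z_{\alpha/2}$ the upper $\alpha/2$ normal quantile, the interval $\hat\beta_l(t)\pm z_{\alpha/2}\hat V_{ll}^{1/2}$ covers $\beta_l(t)$ with probability tending to $1-\alpha$, and its length is $O_P(\tau_l)$.*

Each coefficient therefore needs undersmoothing only relative to its own standard error. In the illustration after Corollary 1, it suffices to multiply every $K_l$ by $\log N$.

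## Appendix. Proofs

### A.1. Notation

We write $a\lesssim b$ if $a\le Cb$ for a nonrandom constant $C$ that does not depend on $n$ or on the location in $[0,1]$. Put $h_l=1/K_l$, $h=h_0$ and $\kappa=K\max_iw_i=K/(n\underline n)$. Note that $\sum_in_iw_i=1$, $\sum_in_iw_i^2=1/N$ and $K_l/K\le\tau_l^2/\tau^2$. Since
$$\tau^2/\kappa^2=(\underline n\sqrt n/K)^2+\underline n^2\sum_in_i^{-1}/K,$$
the condition $K=o(K^*)$ is equivalent to $\kappa=o(\tau)$. As $\tau^2\le1/n+\kappa$, it implies $\tau\to0$. The lemmas use only (C1)–(C3) and
$$\kappa=O(\tau),\qquad\tau\to0,\qquad\log K=o(n).\tag{A.1}$$

Let $U(s,r)=[s-r,s+r]$. Functions on $[0,1]$ are extended by zero. Define
$$\psi_m(x)=K_m(1+K_m|x|)^{-2},\qquad\phi_l=\sum_{m\ge l}\psi_m.$$
Then $\psi_m(x)\asymp\psi_m(y)$ when $|x-y|\lesssim h_m$. Since $\psi_m$ is comparable to the Cauchy density with scale $h_m$, and Cauchy scales add under convolution,
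$$\int\phi_l\lesssim1,\qquad\phi_l(x)\lesssim\min(K_l,1/|x|),\qquad\phi_0*\phi_l\lesssim\phi_l.\tag{A.2}$$

### A.2. Properties of splines

The B-splines are nonnegative and sum to one. Supports are taken closed. Fix $A\ge1$ such that the support of every $B_{lk}$ has length at most $Ah_l$. We use three standard facts; see de Boor (1978), DeVore and Lorentz (1993) and, for the Remez inequality behind (S2), Borwein and Erdélyi (1995).

(S1) If $g=\sum_k\gamma_{lk}B_{lk}$ and $J$ is a knot interval in the support of $B_{lk}$, then $|\gamma_{lk}|\lesssim\sup_J|g|$ under (C3).

(S2) If $p$ is a polynomial of bounded degree, $J$ is an interval, and $J'\subset J$ has measure at least $|J|/2$, then $\sup_Jp^2\lesssim|J|^{-1}\int_{J'}p^2$.

(S3) Let $\mathcal Q_lu=\sum_ku(x_{lk})B_{lk}$, where $x_{lk}$ is the left end of the support of $B_{lk}$, and let TV be total variation on $[0,1]$. Then $\|\mathcal Q_lu\|_\infty\le\|u\|_\infty$, $\|u-\mathcal Q_lu\|_1\lesssim h_l\mathrm{TV}(u)$ and $\mathrm{TV}(\mathcal Q_lu)\le\mathrm{TV}(u)$. Also $\mathrm{TV}(g)\lesssim K_l\|g\|_1$ for $g\in\mathbb G_l$.

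Let $\mathbb G^{(m)}=\{g\in\mathbb G:g_k=0\text{ for }k>m\}$ and $\mathbb G^{(-1)}=\{0\}$.

### A.3. Inner products and local discrepancies

For arrays $y,z$ put $\langle y,z\rangle_n=\sum_{i,j}w_iy_{ij}z_{ij}$, with norm $\|\cdot\|_n$. A vector function $g$ is identified with the array $(X_{ij}'g(t_{ij}))$, so $\|\cdot\|_n$ is a seminorm on $\mathbb G$. For a set $D$ let
$$\|y\|_D^2=\sum_{i,j}w_iy_{ij}^21\{t_{ij}\in D\},\qquad\mu(D)=\sum_{i,j}w_i1\{t_{ij}\in D\}.$$
The theoretical inner product is $\langle g,\bar g\rangle=\int g'\Sigma\bar gf$, with norm $\|\cdot\|$.

The knot intervals of $\mathbb G_0$ are called *cells*. The knots of all the spaces together divide each cell into a bounded number of *pieces*. For a cell $I$, let $\mathcal F_I$ consist of $1_I(s)$ and the functions
$$(x,s)\mapsto x_lx_m\{(s-\inf\pi)/|\pi|\}^k1_\pi(s),$$
where $\pi\subset I$ is a piece and $0\le k\le2\max_ld_l$. Define a step function $\delta$ whose value on $I$ is
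$$\delta_I=K\sum_{F\in\mathcal F_I}\Big|\sum_{i,j}w_i\{F(X_{ij},t_{ij})-EF(X_{ij},t_{ij})\}\Big|.$$
By equivalence of norms on polynomials, for $g,\bar g\in\mathbb G$ and a piece $\pi\subset I$,
$$|\langle g1_\pi,\bar g\rangle_n-\langle g1_\pi,\bar g\rangle|\lesssim h\delta_I\sup_\pi|g|\sup_\pi|\bar g|,\qquad\mu(I)\lesssim h(1+\delta_I).\tag{A.3}$$
Call a real number $u$ *$l$-good* if $\int_{U(u,2Ah_l)}\delta\le\eta_0h_l$.

**Lemma A.1.** *The constant $\eta_0\in(0,1]$ can be chosen so that the following holds. If $u$ is $l$-good, then $\mu(U(u,Ah_l))\lesssim h_l$. Moreover, for every $g\in\mathbb G$, the coefficient of any $B_{lk}$ whose support contains $u$ satisfies $\gamma_{lk}^2\lesssim K_l\|g\|^2_{U(u,Ah_l)}$.*

**Proof.** The first claim follows from (A.3). Let $J$ be a knot interval in the support of $B_{lk}$, so that $J\subset U(u,Ah_l)$. It is a union of $O(Kh_l)$ pieces. For small $c_1$, those shorter than $c_1h$ therefore cover at most a quarter of $J$. On any other piece $\pi$ we have $h\sup_\pi|g|^2\lesssim\int_\pi|g|^2$. By (C1), (C2) and (A.3), there is thus a $c_2>0$ such that $\int_\pi|g|^2\lesssim\|g\|_\pi^2$ whenever $\delta\le c_2$ on $\pi$. The part of $J$ where $\delta>c_2$ has measure at most $\eta_0h_l/c_2$, which is at most $|J|/4$ for small $\eta_0$. Apply (S2) to $g_l$ on the remaining pieces, and then (S1). ∎

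For $\eta\in(0,1]$, to be fixed in the next lemma, let $\Lambda_I$ be the least $r\ge h$ such that
$$\int_{U(s,r')}\delta\le\eta r'\qquad\text{for all }s\in I\text{ and }r'\ge r.$$
Write $\Lambda(s)=\Lambda_I$ for $s\in I$. The cell $I$ and its points are *regular* if $\Lambda_I=h$. By (A.3),
$$\mu(U(s,r))\lesssim r\qquad\text{for }r\ge\Lambda(s).\tag{A.4}$$
For a closed set $D$ and $g\in\mathbb G$, let $g^D$ be the sum of those terms in the B-spline expansion of $g$ whose supports meet $D$. Then $g^D=g$ on $D$.

**Lemma A.2.** *There are constants $R\ge8A$ and $\eta\le\eta_0/(4R)$ with the following property. Let $g\in\mathbb G^{(m)}$, $r\ge\max\{Rh_m,\Lambda(s)\}$ and $S=\{u:r\le|u-s|\le2r\}$. Then there are points $u_-<s<u_+$ in $S$ such that, for both $D=[u_-,u_+]$ and $D=\mathbb R\setminus(u_-,u_+)$, the function $g^D$ vanishes outside $D\cup S$ and*
$$\|g^D\|_{D^c}\le\|g\|_S/16.$$

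**Proof.** Let $W=[s+5r/4,s+7r/4]$. For $u\in W$ we have $U(u,2Ah_m)\subset S$. For $k\le m$, Fubini's theorem and Markov's inequality show that the points of $W$ that are not $k$-good have measure at most
$$(4A/\eta_0)\int_{U(s,2r)}\delta\le8A\eta r/\eta_0.$$
For small $\eta$, the points of $W$ that are $k$-good for all $k\le m$ thus have measure at least $r/4$. Since $\int_W\|g\|^2_{U(u,Ah_m)}du\le2Ah_m\|g\|_S^2$, one of them, $u_+$, satisfies $\|g\|^2_{U(u_+,Ah_m)}\le(8A/R)\|g\|_S^2$. Choose $u_-$ in the same way.

Outside $D$, only B-splines whose supports contain $u_-$ or $u_+$ contribute to $g^D$. There are boundedly many, and their supports lie in $S$. Lemma A.1 gives $\|g^D\|^2_{D^c}\le(C/R)\|g\|_S^2$, where $C$ does not depend on $R$ or $\eta$. Choose $R$ large and then $\eta$ small. ∎

Because $4R\eta\le\eta_0$,
$$\text{if }4Rh_k\ge\Lambda(s),\text{ then every point of }U(s,2Rh_k)\text{ is }k\text{-good.}\tag{A.5}$$

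### A.4. The equivalent kernel

The two lemmas of this section are deterministic. The first says that a function orthogonal to the finer spaces cannot concentrate on the finer scales.

**Lemma A.3.** *Let $g\in\mathbb G^{(m)}$ be $\langle\cdot,\cdot\rangle_n$-orthogonal to $\mathbb G^{(m-1)}$. Let $s$ lie in the cell $I$, and put $H^2=K_m\|g\|^2_{U(s,4Rh_m)}$. Then $\|g\|_I^2\lesssim\Lambda_IH^2$. If $I$ is regular, then in every component of $g$ the coefficients of the B-splines whose supports contain $s$ are $O(H)$.*

**Proof.** Put $r_k=4Rh_k$ and $\bar r_k=\max(r_k,\Lambda_I)$. If $r_m\le\Lambda_I$, then $I$ is not regular and $\|g\|_I^2\le h_mH^2\le\Lambda_IH^2$. Assume $r_m>\Lambda_I$. We prove by downward induction on $k\le m$ that
$$\|g\|^2_{U(s,\bar r_k)}\lesssim\bar r_kH^2.\tag{A.6}$$
This is clear for $k=m$. The step from $k+1$ to $k$ is immediate if $\bar r_{k+1}\le4\bar r_k$.

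Otherwise $r_p>\Lambda_I$ for all $p>k$. By (A.5), Lemma A.1 and the induction hypothesis, $|g_p|\lesssim H$ on $U(s,r_p/2)$ for $k<p\le m$. Write $g=v+\bar v$, where $v\in\mathbb G^{(k)}$ and $\bar v$ collects the components with $p>k$. By (A.4),
$$\|\bar v\|^2_{U(s,r)}\lesssim rH^2\qquad\text{for }\bar r_k\le r\le r_{k+1}/2.\tag{A.7}$$
Let $\Phi(r)=\|v\|_{U(s,r)}$. For $\bar r_k\le r\le r_{k+1}/4$, apply Lemma A.2 to $v$ with $D=[u_-,u_+]$. Since $v^D\in\mathbb G^{(m-1)}$,
$$0=\langle g,v^D\rangle_n=\|v\|_D^2+\langle v,v^D1_{D^c}\rangle_n+\langle\bar v,v^D\rangle_n.$$
Here $v^D$ vanishes outside $U(s,2r)$ and $\|v^D\|_n\le2\Phi(2r)$. Hence
$$\Phi(r)^2\le\tfrac1{16}\Phi(2r)^2+C\sqrt r\,H\Phi(2r)\le\tfrac14\Phi(2r)^2+C'rH^2,$$
that is,
$$\frac{\Phi(r)^2}r\le\frac12\,\frac{\Phi(2r)^2}{2r}+C'H^2.$$
The induction hypothesis and (A.7) give $\Phi(r_{k+1}/2)^2\lesssim r_{k+1}H^2$. Halving $r$ repeatedly until it lies in $[\bar r_k,2\bar r_k)$ gives $\Phi(\bar r_k)^2\lesssim\bar r_kH^2$. With (A.7) this proves (A.6).

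Taking $k=0$ gives the first claim, since $I\subset U(s,\bar r_0)$ and $\bar r_0\lesssim\Lambda_I$. If $I$ is regular, then $\bar r_k=r_k$ for all $k$, and the second claim follows from (A.5), (A.6) and Lemma A.1. ∎

**Lemma A.4.** *Let $t$ be regular. For each $l$ there is $\hat a_l^t\in\mathbb G$ with $\langle\hat a_l^t,g\rangle_n=g_l(t)$ for all $g\in\mathbb G$. It satisfies*
$$\sum_{i,j}w_i|X_{ij}'\hat a_l^t(t_{ij})|\lesssim1,\qquad\|\hat a_l^t\|_I^2\lesssim\Lambda_I\phi_l(s-t)^2\quad\text{for every cell }I\text{ and }s\in I.$$
*There is also $\check a_l^t\in\mathbb G$ that equals $\hat a_l^t$ on all regular cells and satisfies $|\check a_l^t(s)|\lesssim\phi_l(s-t)$ for all $s$.*

**Proof.** Put $b^{l-1}=0$. For $m=l,\ldots,L$ we construct $b^m\in\mathbb G^{(m)}$ representing $g\mapsto g_l(t)$ on $\mathbb G^{(m)}$, such that $z^m=b^m-b^{m-1}$ satisfies
$$\|z^m\|^2_{\{|s-t|\ge r\}}\lesssim K_m(1+K_mr)^{-4},\qquad r\ge0.\tag{A.8}$$
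Suppose this has been done up to $m-1$. Since $K_k\ge K_m$ for $k<m$,
$$\|b^{m-1}\|^2_{\{|s-t|\ge r\}}\lesssim K_m(K_mr)^{-4},\qquad r\ge h_m.\tag{A.9}$$
Applying the Cauchy–Schwarz inequality to each $z^k$ on $U(t,h_k)$ and on the dyadic rings around it, with (A.4) and (A.8), gives
$$\sum_{i,j}w_i|X_{ij}'b^{m-1}(t_{ij})|\lesssim1.\tag{A.10}$$

The functional $\ell(g)=g_l(t)-\langle b^{m-1},g\rangle_n$ on $\mathbb G^{(m)}$ vanishes on $\mathbb G^{(m-1)}$. To bound it, apply Lemma A.2 to $g$ with $s=t$, $r=Rh_m$ and $D=[u_-,u_+]$. The function $g-g^D$ vanishes on $U(t,r)$ and has seminorm at most $2\|g\|_n$. So (A.9) gives $|\ell(g-g^D)|\lesssim\sqrt{K_m}\|g\|_n$. Next, $\ell(g^D)$ depends only on the $m$th component of $g^D$. By (A.10), (A.5) and Lemma A.1,
$$|\ell(g^D)|\lesssim\|g_m^D\|_\infty\lesssim\sqrt{K_m}\|g\|_n.$$
Thus $\ell$ is bounded in the seminorm. It has a representer $z^m\in\mathbb G^{(m)}$, which is orthogonal to $\mathbb G^{(m-1)}$ and satisfies $\|z^m\|_n^2\lesssim K_m$. Set $b^m=b^{m-1}+z^m$.

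For the decay, write $b=b^m$ and let $r\ge Rh_m$. Apply Lemma A.2 to $b$ with $s=t$ and $D=\mathbb R\setminus(u_-,u_+)$. Since $b^D(t)=0$, we have $\langle b,b^D\rangle_n=0$. Therefore
$$\|b\|^2_{\{|s-t|\ge2r\}}\le\|b\|_D^2=-\langle b,b^D1_{D^c}\rangle_n\le\tfrac1{16}\|b\|^2_{\{|s-t|\ge r\}}.$$
At $r=Rh_m$ the right side is $O(K_m)$. Iteration and (A.9) give (A.8).

Take $\hat a_l^t=b^L=\sum_{m\ge l}z^m$. The first bound follows as (A.10) did. By (A.8), Lemma A.3 applies to $z^m$ with $H\lesssim\psi_m(s-t)$, which gives the second bound. Define $\check a_l^t$ by keeping the B-splines whose supports meet a regular cell. By Lemma A.3, each retained coefficient of $z^m$ is $O(\psi_m(s-t))$ for some $s$ in the corresponding support. That support has length at most $Ah_m$, so the same holds for every $s$ in it. ∎

If $t$ is regular, the normal equations give $\hat\beta_l(t)=\langle\hat a_l^t,\hat\beta\rangle_n=\langle\hat a_l^t,Y\rangle_n$ for every minimizer. So $\hat\beta(t)$ is uniquely defined, and the $l$th entry of $u_{ij}$ is $w_iX_{ij}'\hat a_l^t(t_{ij})$.

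Lemmas A.1–A.4 hold with the same proofs for $\langle\cdot,\cdot\rangle$, with $\delta\equiv0$ and every point regular. The theoretical representer $a_l^t$ therefore satisfies
$$|a_l^t(s)|\lesssim\phi_l(s-t),\qquad s,t\in[0,1].\tag{A.11}$$
This applies also to the model with covariates $0,\ldots,k$ only, and to the scalar model $X\equiv1$ with space $\mathbb G_m$. Let $\mathcal P$ and $\mathcal P^{(k)}$ be the theoretical projections onto $\mathbb G$ and $\mathbb G^{(k)}$, and let $\Pi_m$ be the $L_2(f)$ projection onto $\mathbb G_m$. All of them are uniformly bounded on $L_1$ and $L_\infty$, and $|q_m(s)|\lesssim\psi_m(s-t)$.

### A.5. Comparison of the empirical and theoretical kernels

Let $\zeta$ be the step function with value $\zeta_I=K\Lambda_I1\{\Lambda_I>h\}$ on $I$.

**Lemma A.5.** *There are events $\Omega_n$ with $P(\Omega_n)\to1$ such that, uniformly in $I$ and for large $n$,*
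$$E\delta_I^4\lesssim\tau^4,\qquad E[\zeta_I^41_{\Omega_n}]\lesssim e^{-c/\kappa}\lesssim\kappa^8.$$
*In particular $t$ is regular with probability tending to one. If $\kappa\log K\to0$, then all cells are regular with probability tending to one.*

**Proof.** In the definition of $\delta_I$, insert the conditional expectation given the paths $X_1,\ldots,X_n$. This gives $\delta_I\le\delta_I'+\delta_I''$, where $\delta'$ compares the sums with their conditional means and $\delta''$ compares those means with the expectations.

Each term of $\delta_I''$ is the absolute value of a centered average of the $n$ independent bounded variables $K\int F(X_i(s),s)f(s)ds$. By Hoeffding's inequality, $E(\delta_I'')^4\lesssim n^{-2}$, and $\Omega_n=\{\max_I\delta_I''\le\eta/4\}$ has probability at least $1-CKe^{-cn}$. Given the paths, the summands in $\delta_I'$ are independent over $(i,j)$. Expanding fourth moments gives $E(\delta_I')^4\lesssim(K/N)^2+\kappa^2K/N\lesssim\tau^4$.

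Let $r=2^ph$ with $p\ge0$ an integer, and let $W$ be the union of the $O(2^p)$ cells within distance $2r$ of $I$. Write each absolute value in $\delta'$ as a maximum over signs. Then $\int_W\delta'$ is at most $A$ times a maximum of $\exp(C2^p)$ conditionally centered sums of the terms $w_iG(X_{ij},t_{ij})$, where $|G|\lesssim1_W$. Each sum has conditional variance $O(\kappa hr)$ and summands $O(\kappa h)$. Since $\kappa\to0$, Bernstein's inequality gives
$$P\Big(\int_W\delta'>\eta r/2\Big)\le\exp(C2^p-2c2^p/\kappa)\le\exp(-c2^p/\kappa).$$
If $\Omega_n$ holds and none of these events occurs for $p\ge k$, then $\Lambda_I\le2^kh$. Hence $P(\Lambda_I>2^kh,\ \Omega_n)\lesssim\exp(-c2^k/\kappa)$ for all $k\ge0$. The remaining claims follow by summation and a union bound. ∎

Let $\mathcal E_n=\Omega_n\cap\{t\text{ is regular}\}$. From now on we work on $\mathcal E_n$ and drop the superscript $t$ where possible. Let $\phi_{l,I}=\sup_{s\in I}\phi_l(s-t)$, and define
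$$\Delta_I=\frac{\sup_I|\check a_l-a_l|}{\phi_{l,I}},\qquad M_{il}=w_i\sum_j\phi_l(t_{ij}-t),\qquad\Xi_{il}=w_i\sum_j|X_{ij}'(\hat a_l-a_l)(t_{ij})|.$$
By (A.2), $EM_{il}\lesssim1/n$ and $\operatorname{var}(M_{il})\lesssim n_iw_i^2K_l$. Expanding fourth moments also gives $EM_{il}^4\lesssim n^{-4}+(n_iw_i^2K_l)^2+n_iw_i^4K_l^3$. As $w_iK_l\le\kappa\tau_l/\tau$,
$$\sum_iEM_{il}^2\lesssim\tau_l^2,\qquad\sum_iEM_{il}^4\lesssim(n^{-1}+\kappa^2/\tau^2)\tau_l^4.\tag{A.12}$$

**Lemma A.6.** *We have $E[\Delta_I^41_{\mathcal E_n}]\lesssim\tau^4$ uniformly in $I$, and $\sum_i\Xi_{il}^2=O_P(\tau\tau_l^2)$.*

**Proof.** If $I$ is not regular, then $\Delta_I\lesssim1\le\zeta_I$. Let $s\in I$ be regular. The reproducing properties give
$$(\check a_l^t)_m(s)=\langle\hat a_m^s,\hat a_l^t\rangle_n=(\check a_m^s)_l(t)=\langle\check a_m^s,a_l^t\rangle,\qquad(a_l^t)_m(s)=\langle\hat a_m^s,a_l^t\rangle_n.$$
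The difference of these two quantities is
$$\{\langle\check a_m^s,a_l^t\rangle-\langle\check a_m^s,a_l^t\rangle_n\}+\langle\check a_m^s-\hat a_m^s,a_l^t\rangle_n.$$
Bound the first term by (A.3). Only irregular cells contribute to the second, and on each we use the Cauchy–Schwarz inequality and (A.4). With Lemma A.4 and (A.11), this yields
$$|\check a_l^t(s)-a_l^t(s)|\lesssim\int\phi_0(u-s)\phi_l(u-t)\{\delta(u)+\zeta(u)\}du.$$
The right side changes by at most a constant factor as $s$ ranges over $I$. Minkowski's inequality, (A.2) and Lemma A.5 give the first claim.

Let $M_I^*$ be the largest $M_{il}$ among the subjects observed in $I$, or zero if there are none. Conditionally on any one $t_{ij}$, the mean of $(M_{il}-EM_{il})^2$ is $O(w_i^2(K_l^2+n_iK_l))$. Thus
$$E\sum_{i,j}1\{t_{ij}\in I\}(M_{il}-EM_{il})^2\lesssim h\sum_in_iw_i^2(K_l^2+n_iK_l)=\frac{K_l}K\tau_l^2\le\frac{\tau_l^4}{\tau^2}.$$
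Since $EM_{il}\lesssim\tau_l^2$, it follows that $E(M_I^*)^2\lesssim\tau_l^4/\tau^2$.

On every cell, $\|\hat a_l-a_l\|_I^2\lesssim h\phi_{l,I}^2(\Delta_I^2+\zeta_I)$. The Cauchy–Schwarz inequality with weights $\phi_l(t_{ij}-t)$ gives
$$\sum_i\Xi_{il}^2\le\sum_iM_{il}\,w_i\sum_j\frac{\{X_{ij}'(\hat a_l-a_l)(t_{ij})\}^2}{\phi_l(t_{ij}-t)}\lesssim\sum_Ih\phi_{l,I}(\Delta_I^2+\zeta_I)M_I^*.$$
Its expectation on $\mathcal E_n$ is $O(\tau^2\cdot\tau_l^2/\tau)$. ∎

### A.6. Proof of Theorem 1: Asymptotic normality

Uniqueness follows from Lemmas A.4 and A.5. Write $\hat\beta(t)-\tilde\beta(t)=\sum_iZ_i$, where $Z_i=\sum_ju_{ij}\epsilon_{ij}$. Given $\mathcal X$, the $Z_i$ are independent and centered.

For $b\in\mathbb R^{L+1}$ put $a_b=\sum_lb_la_l$, $\hat a_b=\sum_lb_l\hat a_l$ and $|b|_K^2=\sum_lb_l^2K_l$. Consider the test function with components $g_l=b_lK_l\sum_{k:B_{lk}(t)>0}B_{lk}$. It satisfies $\langle a_b,g\rangle=\langle\hat a_b,g\rangle_n=|b|_K^2$ and, by (A.4), $\|g\|^2+\|g\|_n^2\lesssim|b|_K^2$. Hence
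$$\|a_b\|^2\gtrsim|b|_K^2,\qquad\|\hat a_b\|_n^2\gtrsim|b|_K^2.\tag{A.13}$$

*Cases (a) and (b): the variance.* Let $V^0$ be the conditional variance of $\sum_iZ_i$ when every $\hat a_l$ is replaced by $a_l$, and let $\Gamma=EV^0$. The entry $V^0_{lm}$ is a sum of independent terms bounded by $CM_{il}M_{im}$. By (A.12), $V^0_{lm}-\Gamma_{lm}=o_P(\tau_l\tau_m)$ and $\Gamma_{ll}\lesssim\tau_l^2$. The replacement changes the $l$th entry of $\sum_iZ_i$ by a variable with conditional variance $O(\sum_i\Xi_{il}^2)$. Lemma A.6 now gives
$$\mathbf T^{-1}(V-\Gamma)\mathbf T^{-1}=o_P(1).\tag{A.14}$$
Put $W_l=\int a_l'X\xi f$. Separating equal and distinct visits of a subject, we obtain
$$\Gamma_{lm}=\frac1N\int a_l'(s)\Sigma(s)a_m(s)E\epsilon(s)^2f(s)ds+\Big(\frac1n-\frac1N\Big)E[W_lW_m].\tag{A.15}$$
Both terms define nonnegative definite matrices. By (C4) and (A.13), $b'\Gamma b\gtrsim|b|_K^2/N$. In case (a) this is at least a constant times $|\mathbf Tb|^2$.

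In case (b), $K_L\to\infty$, so
$$\int\phi_l(s-t)\vartheta(s)ds\to0\quad\text{for every bounded }\vartheta\text{ with }\lim_{s\to t}\vartheta(s)=0.\tag{A.16}$$
Constant vectors belong to $\mathbb G$, so $\int\Sigma a_lf=\mathbf e_l$, the $l$th coordinate vector. The matrix $\Sigma$ is continuous at $t$, and $X\xi$ is mean square continuous there. By (A.11) and (A.16), $\int a_lf\to\Sigma(t)^{-1}\mathbf e_l$, and $W_l\to\mathbf e_l'\Sigma(t)^{-1}X(t)\xi(t)$ in mean square. Thus
$$E[W_lW_m]\to E\xi(t)^2[\Sigma(t)^{-1}]_{lm}.\tag{A.17}$$
Consequently $b'\Gamma b\gtrsim\sum_lb_l^2(K_l/N+1/n-1/N)\ge|\mathbf Tb|^2/2$. With (A.14), this proves the claim about eigenvalues.

*Cases (a) and (b): the Lindeberg condition.* Put $c_i=\sum_j|\mathbf T^{-1}u_{ij}|$, so that $c_i\lesssim\sum_l(M_{il}+\Xi_{il})/\tau_l$. By (A.12) and Lemma A.6,
$$\sum_ic_i^2=O_P(1),\qquad\max_ic_i=o_P(1).\tag{A.18}$$
We have $|\mathbf T^{-1}Z_i|\le c_i\bar\epsilon_i$, where $\bar\epsilon_i$ is a convex combination of the $|\epsilon_{ij}|$ with weights determined by $\mathcal X$. Let $\chi(x)=\sup_sE(\epsilon(s)^2-x)_+$, which tends to zero as $x\to\infty$. By Jensen's inequality,
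$$E[\bar\epsilon_i^21\{\bar\epsilon_i^2>2x\}\mid\mathcal X]\le2E[(\bar\epsilon_i^2-x)_+\mid\mathcal X]\le2\chi(x).\tag{A.19}$$
Let $b$ be any function of $\mathcal X$ with $b'Vb=1$. Then $|\mathbf Tb|=O_P(1)$, so (A.18) and (A.19) give the conditional Lindeberg condition for $\sum_ib'Z_i$ in probability. Hence $\sum_ib'Z_i\to\mathcal N(0,1)$. Taking $b=V^{-1/2}y$ for fixed unit vectors $y$, and $b=V_{ll}^{-1/2}\mathbf e_l$, gives both limits.

*Case (c).* By (A.13),
$$b'Vb\ge\sigma^2\min_iw_i\,\|\hat a_b\|_n^2\gtrsim|b|_K^2/(n\max_in_i).$$
Separating regular and irregular cells and using Lemmas A.4 and A.5,
$$\max_i\Big(w_i\sum_j|X_{ij}'\hat a_l(t_{ij})|\Big)^2\lesssim\frac{K_l^2}{n^2}+\frac1n\int\phi_l(s-t)^2\zeta(s)ds=O_P\Big(\frac{K_lK}{n^2}\Big),$$
because $\kappa\le K/n$. Therefore $\max_i\operatorname{var}(b'Z_i\mid\mathcal X)/b'Vb=O_P(K\max_in_i/n)=o_P(1)$, uniformly in $b\ne0$. The integrability assumed in (c) gives the Lindeberg condition, and we conclude as before. ∎

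### A.7. Proof of Theorem 2: Sharpness

(i) Suppose $K\gtrsim\sum_in_i$ along a subsequence, and choose $B_{0k}$ with $B_{0k}(t)>0$. Its support contains no observation time with probability at least $(1-C/K)^{\sum_in_i}$, which is bounded away from zero. On that event any multiple of $B_{0k}$ can be added to $\hat\beta_0$.

(ii) The assumption on the counts gives $1/N\gtrsim K/(n\underline n)^2$. So $\kappa\lesssim\tau$ and (A.1) holds. If $K\ne o(K^*)$, then $\kappa\asymp\tau$ along a subsequence, to which we restrict attention.

Let $y_{ij}=|X_{ij}'a_0(t_{ij})|$. By (A.11) and (A.13), $y_{ij}\lesssim K$, $Ey_{ij}\lesssim1$ and $Ey_{ij}^2\gtrsim K$. Hence $P(y_{ij}\ge c'K)\gtrsim h$ for some $c'>0$. By (A.2), this event forces $|t_{ij}-t|\lesssim h$.

Fix $\lceil cK\rceil$ observations from subjects with $n_i\le C\underline n$, and count those with $y_{ij}\ge c'K$. The count has mean bounded away from zero. It is dominated by a binomial variable with bounded mean, so its second moment is bounded. It is therefore positive with probability bounded away from zero. In that case Lemma A.6 gives
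$$\max_{i,j}|u_{ij,0}|\ge c'\kappa/C-o_P(\tau).$$
Also $V_{00}=O_P(\tau^2)$ by (A.12) and Lemma A.6.

Set the standardized estimate to zero when $t$ is not regular, which does not affect its limit. Otherwise, given $\mathcal X$, it is a sum of independent signs with coefficients $\alpha_k$, where $\sum_k\alpha_k^2=1$. The numbers $u_{ij,0}/V_{00}^{1/2}$ are among these coefficients, so $E\sum_k\alpha_k^4$ is bounded away from zero. The conditional fourth moment equals $3-2\sum_k\alpha_k^4$, and the sixth is at most 15. The fourth moments are thus uniformly integrable and stay away from 3, which excludes a standard normal limit. ∎

### A.8. Proof of Theorem 3: Asymptotic covariance

We have $1/N=o(\tau_l\tau_m)$. By (A.14)–(A.17), it suffices to show that
$$\langle a_l,a_m\rangle=1\{l=m\}q_l(t)/v_l+o(\sqrt{K_lK_m}).$$
For $m>l$, $|\langle a_l,a_m\rangle|=|(a_m)_l(t)|\lesssim K_m=o(\sqrt{K_lK_m})$.

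For $m=l$, let $z^l$ be the theoretical representer of $g\mapsto g_l(t)$ on $\mathbb G^{(l)}$. By (A.8), $\|a_l-z^l\|^2\lesssim\sum_{k>l}K_k=o(K_l)$. Let $y$ be the last column of the inverse of the block of $\Sigma(t)$ with indices $0,\ldots,l$, padded with zeros. Then $y'\Sigma(t)y=1/v_l$. Uniformly in $g\in\mathbb G^{(l)}$, (A.16) gives
$$\langle q_ly,g\rangle=\int q_lg_lf+\int q_l\,y'\{\Sigma-\Sigma(t)\}gf=g_l(t)+o(\sqrt{K_l})\|g\|.$$
So $\|\mathcal P^{(l)}(q_ly)-z^l\|^2=o(K_l)$. For $k<l$, (S3) gives
$$\int(q_l-\mathcal Q_kq_l)^2\lesssim\|q_l\|_\infty h_k\mathrm{TV}(q_l)\lesssim K_l^2/K_k=o(K_l).$$
Thus $q_ly$ is within $o(\sqrt{K_l})$ of $\mathbb G^{(l)}$, and $\|a_l-q_ly\|^2=o(K_l)$. Finally, $\|q_ly\|^2=q_l(t)/v_l+o(K_l)$ by (A.16), since $\int q_l^2f=q_l(t)$. ∎

### A.9. Proof of Theorem 4: Bias

For $x\in(0,1]$ define $\mathcal K(u,x)=\inf_{\bar u}\{\|u-\bar u\|_1+x\mathrm{TV}(\bar u)\}$, summing over components for vector functions. By (S3), the $L_1$ distance from a scalar $u$ to $\mathbb G_m$ is $O(\mathcal K(u,h_m))$.

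**Lemma A.7.** $\mathcal K(\Sigma a_l,x)\lesssim K_lx+\omega(x)$.

**Proof.** Let $\mathbf M$ be a bounded matrix function with modulus of continuity $O(\omega)$. Its piecewise linear interpolant $\mathbf M_x$, on a grid with spacing between $x/2$ and $x$, has error $O(\omega(x))$ and slope $O(\omega(x)/x)$. Comparing $\mathbf Mu$ with $\mathbf M_x\bar u$ gives
$$\mathcal K(\mathbf Mu,x)\lesssim\mathcal K(u,x)+\omega(x)\|u\|_1.\tag{A.20}$$
Since $\|a_l\|_1\lesssim1$, it suffices to show $\mathcal K((a_l)_k,x)\lesssim K_lx+\omega(x)$ for every $k$. For $k\ge l$ this follows from $\mathrm{TV}((a_l)_k)\lesssim K_k\le K_l$.

For $k<l$ we use downward induction. Split $a_l$ into the components $a^{(1)}$ with indices at most $k$ and the rest $a^{(2)}$, and partition $\Sigma$ into blocks accordingly. Since $a_l$ is orthogonal to $\mathbb G^{(k)}$,
$$a^{(1)}=\mathcal P^{(k)}u,\qquad u=-(\Sigma^{(11)})^{-1}\Sigma^{(12)}a^{(2)}.$$
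By the induction hypothesis and (A.20), $\mathcal K(u,x)\lesssim K_lx+\omega(x)$.

Let $\bar u$ have bounded variation, and put $\mathcal Q\bar u=(\mathcal Q_p\bar u_p)_{p\le k}$. Then $\|\bar u-\mathcal Q\bar u\|_1\lesssim h_k\mathrm{TV}(\bar u)$ and
$$(\mathcal P^{(k)}\bar u)_k=\mathcal Q_k\bar u_k+\{\mathcal P^{(k)}(\bar u-\mathcal Q\bar u)\}_k.$$
By (S3) and the $L_1$ bound for $\mathcal P^{(k)}$, this function has total variation $O(\mathrm{TV}(\bar u))$. Its $L_1$ distance from $(a_l)_k$ is $O(\|u-\bar u\|_1)$. Hence $\mathcal K((a_l)_k,x)\lesssim\mathcal K(u,x)$. ∎

Put $\theta_m=\beta_m-\Pi_m\beta_m$. Then $\|\theta_m\|_\infty\lesssim\rho_m$, and $\theta_m$ is orthogonal to $\mathbb G_m$ in $L_2(f)$. We have
$$(\mathcal P\beta)_l(t)-\beta_l(t)=\sum_m\int(\Sigma a_l)_m\theta_mf-\theta_l(t).$$
Any element of $\mathbb G_m$ may be subtracted from $(\Sigma a_l)_m$ in the $m$th integral. By Lemma A.7, that integral is $O(\rho_m\min\{1,K_l/K_m+\omega(h_m)\})$.

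It remains to compare $\tilde\beta$ with $\mathcal P\beta$. Let $\bar\theta=\beta-\mathcal P\beta$, which is orthogonal to $\mathbb G$ and satisfies $\|\bar\theta\|_\infty\lesssim\rho$. Then
$$\tilde\beta_l(t)-(\mathcal P\beta)_l(t)=\langle a_l,\bar\theta\rangle_n+\langle\hat a_l-\check a_l,\bar\theta\rangle_n+\langle\check a_l-a_l,\bar\theta\rangle_n.$$
The first term is a sum over subjects of independent centered variables bounded by $C\rho M_{il}$, so it is $O_P(\rho\tau_l)$. By Lemma A.4 and (A.4), the second is at most $C\rho\int\phi_l(s-t)\zeta(s)ds=O_P(\rho\tau^2)$ in absolute value.

From the third term subtract $\langle\check a_l-a_l,\bar\theta\rangle=0$. Define $\bar\delta_I$ as $\delta_I$ was defined, omitting $1_I$ and replacing $x_lx_m$ by $x_m\,x'\bar\theta(s)$. The moment calculation of Lemma A.5 gives $E\bar\delta_I^2\lesssim\rho^2\tau^2$. As in (A.3), the third term is bounded by $C\sum_Ih\phi_{l,I}\Delta_I\bar\delta_I$, which is $O_P(\rho\tau^2)$ by Lemma A.6. This proves the first statement.

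If $\kappa\log K\to0$, all cells are regular with probability tending to one. On that event Lemma A.4 gives, for all $s$ and all $g\in\mathbb G$,
$$|\tilde\beta_l(s)-g_l(s)|=|\langle\hat a_l^s,\beta-g\rangle_n|\lesssim\|\beta-g\|_\infty.$$
The second statement follows. ∎

### A.10. Proof of Corollary 1

Put $\lambda=\max_m\rho_m/\tau_m$. For $m\ge l$, $\rho_m\le\lambda\tau_l$. For $m<l$, we have $\tau_m\le\tau_l(K_m/K_l)^{1/2}$, so $\rho_m(K_l/K_m+K_m^{-1/2})\le2\lambda\tau_l$. Finally $\rho\le\lambda\tau$, and $K=O(N^{2/3})$ gives $\tau^3\lesssim n^{-3/2}+N^{-1/2}\lesssim\tau_l$. Insert these bounds in Theorem 4. ∎

### A.11. Proof of Theorem 5: Confidence intervals

Split $\sum_i\mathbf T^{-1}Z_iZ_i'\mathbf T^{-1}$ according to whether $\bar\epsilon_i^2\le2x$. The entries of the first part have conditional variance $O(x^2\sum_ic_i^4)=o_P(1)$. By (A.19), those of the second have conditional absolute mean $O(\chi(x)\sum_ic_i^2)$. Letting $x\to\infty$ gives $\mathbf T^{-1}(\sum_iZ_iZ_i'-V)\mathbf T^{-1}=o_P(1)$.

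We next show that $\sum_i|\mathbf T^{-1}(\hat Z_i-Z_i)|^2=o_P(1)$, working on the event that all cells are regular. By Minkowski's inequality, the conditional mean of this sum is at most
$$C\sum_ic_i^2\cdot\sup_sE[|\hat\beta(s)-\beta(s)|^2\mid\mathcal X].$$
The bias is $O(\rho)$ uniformly in $s$. Let $Q=\max_{i,I}Kw_i\#\{j:t_{ij}\in I\}$. By Lemma A.4, the numbers $w_i\sum_j|X_{ij}'\hat a_l^s(t_{ij})|$ are $O(Q)$, and their sum over $i$ is $O(1)$. So the conditional variance of $\hat\beta_l(s)$ is $O(Q)$ uniformly in $s$.

Fix $x>0$ and take $k=\lceil x/(Kw_i)\rceil\ge x/\kappa$. Subject $i$ has at least $k$ visits in $I$ with probability at most $\{Cn_i/(Kk)\}^k\le\{C/(nx)\}^k$. For large $n$, therefore,
$$P(Q>x)\le nK\{C/(nx)\}^{x/\kappa}.$$
This tends to zero because $\kappa\to0$ and $\kappa\log K\to0$. The Cauchy–Schwarz inequality now gives $\mathbf T^{-1}(\hat V-V)\mathbf T^{-1}=o_P(1)$. The statement about intervals follows from Theorem 1, Corollary 1 and Slutsky's theorem. ∎
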